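# The Optimal Risk of Speech-to-Phoneme and Music-to-Score Alignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately any alignment function can locate the events of a long recording. We first solve an onset-energy model exactly, at every signal-to-noise ratio: the posterior of a start time is an explicit product of independent beta and gamma variables. We then prove that its low signal-to-noise limit is universal. The same limit governs hidden semi-Markov alignment with any finite alphabet, any log-concave duration law, and any bounded, centered acoustic contrast, however long the recording. The limit is the posterior of a single change point in white noise. This gives the asymptotically optimal risk for every tolerance and every power of the timing error. For speech, the optimal root-mean-square error is asymptotic to $\sqrt{\zeta(3)}\,(\sigma/\mu)^2/I$ frames, where $\mu$ and $\sigma$ are the mean and standard deviation of a duration and $I$ is the information that one frame carries about its phoneme.**

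***Index Terms*—Bayes risk, change-point estimation, directed polymers, forced alignment, hidden semi-Markov models.**

## I. Introduction

An alignment function receives a recording together with its phonemes or notes and estimates when each of them starts. Keshet, Shalev-Shwartz, Singer, and Chazan [1] posed the design of such functions as risk minimization. They bounded the risk of a learned function by the hinge loss of a reference function. This leaves open how small the risk can be, and which properties of the acoustics and the timing determine it. We answer these questions for long recordings in which each frame carries little information.

The difficulty is that start times cannot be estimated one at a time. If its neighbors were known, a start time would be confined to a few frames. In fact long runs of events slip together, and their posterior is a directed polymer in a random environment.

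For finite-state hidden Markov models, the optimal segmentation risk is known to converge as the length grows [2], but that argument does not evaluate the limit. The connection between alignment and polymers goes back to Hwa and Lässig [3]. The closest work concerns tracking a random walk through noise that is independent from site to site. Kim and Lamacraft [4] predicted, by simulation and a scaling argument, a bounded error that is inversely proportional to the signal power. Gerbino *et al.* [5] studied the tracking filter through the Gaussian and log-gamma polymers and their continuum limit. They thus precede us in applying solvable polymers to Bayesian tracking, and we claim no priority regarding the continuum filter. In alignment the noise is not independent, since every frame is compared with many events. Jeong and Pernice [6] study the free energy of a dependent model of this kind. Our main theorem proves the inverse scaling in the dependent setting and gives the constant and the whole limiting posterior. We know of no earlier sharp evaluation of this alignment risk.

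Several of our tools are borrowed. The solvable model is a planted version of the strict-weak polymer [7], [8], and we use the beta–gamma recursion behind its stationary version. The invariant law that we find resembles the product shock measures of particle systems [9]. The universality proof uses the scaling of [10], a second-moment argument in the spirit of small subgraph conditioning [11], and block tests in the spirit of [12].

Section II defines the optimal risk. Section III presents the solvable model and Section IV the general theorem. Sections V and VI apply the theorem to speech and music, and Section VII concludes. The proofs are in the Appendix.

## II. The Alignment Problem

A recording has frames $0,\dots,T$ and events $0,\dots,K$, with start times $0=y_0<y_1<\dots<y_{K+1}=T+1$. The durations $D_k=y_{k+1}-y_k$ are i.i.d. Their law $\lambda$ is log-concave: its support is an interval of positive integers, and $\lambda(d)^2\ge\lambda(d-1)\lambda(d+1)$. Geometric, negative binomial, and discrete Gaussian durations are examples. We denote the mean by $\mu=1/p$ and the variance by $\sigma^2>0$, and we set $q=1-p$. Frame $t$ belongs to event $k_t$. We set $d_t=1$ if an event starts at $t$, and $d_t=0$ otherwise.

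Let
$$\operatorname{risk}^\star(c)=\inf_{f}\ \mathbb E\,\frac1K\sum_{k=1}^K c\big(y_k-f_k(\text{data})\big),$$
where $f$ ranges over all measurable real-valued predictors. A *standard cost* is $c(u)=\mathbf 1\{|u|>\tau\}$ with $\tau>0$, or $c(u)=|u|^r$ with $r\ge1$. Both costs used in [1] are standard.

The *centered posterior* $F^k$ is the conditional law of $y_k$ given the data, translated so that the true start time is at the origin. Then
$$\operatorname{risk}^\star(c)=\frac1K\sum_{k}\mathbb E\,\varrho_c(F^k),\qquad \varrho_c(F)=\inf_z\int c(u-z)\,dF(u).\tag{1}$$
The optimum is attained by computing the posteriors with the forward–backward procedure and then minimizing over $z$.

Let $W$ be a two-sided standard Brownian motion, and define the random probability measure
$$\Pi(du)\ \propto\ \exp\big(\sqrt2\,W(u)-|u|\big)\,du.\tag{2}$$
This is the posterior of one change point in white noise [13]. Rubin and Song [14] proved that the mean of the density proportional to $e^{W(u)-|u|/2}$ has second moment $16\zeta(3)$. By scaling,
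$$\mathbb E\Big(\int u\,d\Pi\Big)^2=4\zeta(3).\tag{3}$$

## III. An Exactly Solvable Model

In the *gamma model*, durations are geometric, $\lambda(d)=pq^{d-1}$, and each note has its own frequency band. We observe $T$ and the energy $x(t,k)$ of every band $k$ at every frame $t$. Given the timing, the energies are independent, with
$$x(t,k)\sim\operatorname{Gamma}\big(a+\mathbf 1\{t=y_k\}\big).$$
The shape $a>0$ is the noise level. The posterior of a timing sequence is proportional to $\prod_k x(y_k,k)$.

Put $b=qa/p$. Let $\xi_j$, $j\ne0$, be independent copies of the ratio of a $\operatorname{Beta}(b,a)$ variable to an independent $\operatorname{Beta}(b+1,a)$ variable. Independently, let $x_t\sim\operatorname{Gamma}(a+\mathbf 1\{t=0\})$ be independent. Define a random probability measure on $\mathbb Z$ by
$$\pi(t)\ \propto\ x_t\prod_{j=1}^{|t|}\xi_{j\operatorname{sgn}t}.\tag{4}$$

**Theorem 1:** Fix $a>0$ and $0<p<1$. As $\min(k,K-k)\to\infty$, the centered posterior $F^k$ converges in law to $\pi$. For every standard cost and every $K$,
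$$\operatorname{risk}^\star(c)\le\mathbb E\,\varrho_c(\pi)<\infty,$$
with equality in the limit $K\to\infty$. As $a\to\infty$, the measure $\pi$, in units of $b/p$ frames, converges in law to $\Pi$.

## IV. The Optimal Risk at Low Signal-to-Noise Ratio

In the *semi-Markov model*, the symbols $e_k$ are i.i.d. with law $\nu$ on a finite alphabet and are independent of the timing. Given the symbols and the timing, the feature vectors $\mathbf x_t$ are independent. With respect to a probability measure $P$, the density of $\mathbf x_t$ is
$$1+\theta\,g_{d_t}(\mathbf x,e_{k_t}),\qquad 0<\theta<1.\tag{5}$$
The contrasts satisfy $|g_0|,|g_1|\le1$ and are centered in each argument:
$$\int g_d(\mathbf x,e)\,dP(\mathbf x)=0,\qquad \sum_e\nu(e)\,g_d(\mathbf x,e)=0.$$
We observe the symbols and the feature vectors. Define
$$g=pg_1+qg_0,\qquad v=\theta^2\,\mathbb E_{P\times\nu}\,g^2,\qquad s=\frac{\sigma^2}{\mu^2v},\tag{6}$$
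and assume that $v>0$.

**Theorem 2:** Fix $\lambda,\nu,P,g_0,g_1$. Let $\theta\to0$ and $K\theta^4\to\infty$, with no upper restriction on $K$. For $k$ uniform on $\{1,\dots,K\}$, the centered posterior $F^k$, in units of $s$ frames, converges in law to $\Pi$. For every standard cost,
$$\operatorname{risk}^\star\big(c(\cdot/s)\big)\ \longrightarrow\ \mathbb E\,\varrho_c(\Pi).\tag{7}$$
In particular, the minimum mean-square error is $(4\zeta(3)+o(1))\,s^2$.

The proof has three parts. Block tests confine the posterior to the scale $s$, uniformly in $K$. On a window of order $s^2$ events with prescribed ends, the semi-Markov and gamma models have the same limit. Finally, the exact solution shows that the middle of a long window forgets its ends, and it identifies the limit.

## V. Speech-to-Phoneme Alignment

When all frames of a phoneme have the same law, $g_0=g_1$. Centering is then automatic if $P$ is the marginal law of a frame. The mutual information between a frame and its phoneme is $I=v/2+O(\theta^3)$ nats. By Theorem 2, the optimal root-mean-square error is
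$$(1+o(1))\,\sqrt{\zeta(3)}\ \frac{(\sigma/\mu)^2}{I}\quad\text{frames}.\tag{8}$$
The largest achievable expected fraction of boundaries within $\tau s$ frames of the truth tends to $\mathbb E\sup_z\Pi([z-\tau,z+\tau])$. Thus one curve describes accuracy against tolerance for all these models.

Replacing each frame by the output of a fixed framewise classifier, as in the dominant feature of [1], preserves the form (5). If that output carries information $\hat I>0$, the optimal error is multiplied asymptotically by $I/\hat I$. In this regime, mutual information is the only property of the classifier that affects the optimal risk.

## VI. Music-to-Score Alignment

When only onsets are informative, $g_0=0$. Let $I_{\rm on}$ be the information that an onset frame carries about its pitch. Then $v\sim2p^2I_{\rm on}$, and the optimal root-mean-square error is
$$(1+o(1))\,\sqrt{\zeta(3)}\ \frac{\sigma^2}{I_{\rm on}}\quad\text{frames}.\tag{9}$$
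Unlike the gamma model, this model allows pitches to repeat. The error is proportional to the variance of a duration and does not depend on its mean.

## VII. Conclusion

We evaluated the optimal alignment risk exactly in one model and asymptotically in a broad class. In that class, aligning an entire recording is asymptotically as hard, per event, as locating one change point at the scale (6). The general result assumes weak signals, independent symbols, and identically distributed independent durations. Drifting tempo remains open, as does the gap between this optimum and alignment functions that return a single highest-scoring sequence.

## Appendix

A *replica* $y'$ is a posterior sample that is conditionally independent of the true timing $y$. The joint law of $(\text{data},y,y')$ is symmetric in $y$ and $y'$. The positive constants $c,C$ may depend on the fixed parameters, but not on $\theta$, $a$, or $K$. Besides classical limit theorems and concentration inequalities, we use the following facts.

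* **(T1)** For independent $G\sim\operatorname{Gamma}(r)$ and $G'\sim\operatorname{Gamma}(r')$, the ratio $G/(G+G')$ is $\operatorname{Beta}(r,r')$ and is independent of $G+G'\sim\operatorname{Gamma}(r+r')$.
* **(T2)** A law with weights $\prod_jf_j(y_j)\prod_j\lambda(y_{j+1}-y_j)$, where $f_j>0$, is log-supermodular. Hence increasing events are positively correlated [15], and its conditional law given the two end values is stochastically increasing in those values [16]. All our posteriors have this form. For (5), write the product over a segment as a ratio of cumulative products.
* **(T3)** A centered, irreducible, aperiodic integer random walk of finite variance and its number of visits to zero converge jointly, under diffusive scaling, to Brownian motion and its local time [17].
* **(T4)** Let $\Xi$ be space-time white noise, $B$ an independent Brownian bridge, $\rho$ a mollifier, and $G(B)=\iint\rho(x-B(\tau))\,\Xi(d\tau,dx)$. As $\rho$ shrinks to a point mass, $\mathbb E_B\exp(G(B)-\frac12\operatorname{Var}_\Xi G(B))$ converges in $L^2$ to the fundamental solution of the stochastic heat equation divided by the heat kernel [18]. The limit has mean one and is almost surely positive [19].

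### Proof of Theorem 1

*Auxiliary channels.* Under the law $\mathbb A_z$, let the variables $A_t$, $t\in\mathbb Z$, be independent, with $A_t\sim\operatorname{Beta}(b,a)$ for $t<z$ and $A_t\sim\operatorname{Beta}(b+1,a)$ for $t\ge z$. Relative to $\operatorname{Beta}(b,a)$, the laws $\operatorname{Beta}(b+1,a)$ and $\operatorname{Beta}(b,a+1)$ have densities $A/q$ and $(1-A)/p$. The likelihood of $z$ is therefore proportional to $\alpha(z)$, where
$$\alpha(0)=1,\qquad\alpha(t+1)/\alpha(t)=q/A_t.$$

Put $e^{-\beta}=\mathbb E\sqrt{A/q}$ for $A\sim\operatorname{Beta}(b,a)$. Then
$$1-e^{-\beta}=\tfrac12\mathbb E\big(\sqrt{A/q}-1\big)^2\ge\tfrac q8\operatorname{Var}(A/q)=\frac{p}{8(a+b+1)},$$
so $\beta\ge c/(a+1)$. Under $\mathbb A_0$, the process $\sqrt{\alpha(t)}\,e^{\beta|t|}$ is a mean-one martingale in each direction. Doob's inequality gives
$$\mathbb A_0\Big(\sup_t\alpha(t)e^{2\beta|t|}\ge u^2\Big)\le2/u.\tag{10}$$
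Thus $\alpha$ is summable. Its smallest maximizer $m(A)$ satisfies $\mathbb A_0(|m(A)|\ge w)\le2e^{-\beta w}$.

In the *augmented model*, we observe the rows $x(\cdot,k)$ on all of $\mathbb Z$ for $0\le k\le K+1$. The ends $y_0$ and $y_{K+1}$ are hidden. In their place we observe a channel $A$ that switches at $y_0$ and an independent mirror-image channel that switches at $y_{K+1}$. We put the origin of time at $m(A)$, that is,
$$\Pr(y_0=z,\ A\in\cdot)=\mathbb A_z\big(\cdot\cap\{m(A)=0\}\big).$$
The total mass is $\sum_z\mathbb A_0(m=-z)=1$. Seen from $y_0$, the channel has law $\mathbb A_0$. Given $A$, the law of $y_0$ is proportional to $\alpha$. Revealing $y_0$ and $y_{K+1}$ gives back the posterior of the original model, up to translation.

**Lemma 1:** Let $A\sim\mathbb A_0$, $x_t\sim\operatorname{Gamma}(a+\mathbf 1\{t=0\})$, and $D\sim\lambda$ all be independent. Then
$$\alpha'(t)=\sum_{u<t}\alpha(u)\,x_u\,\lambda(t-u)$$
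is proportional to the likelihood function of a sequence $A'$ such that $(A'_{D+t})_{t\in\mathbb Z}\sim\mathbb A_0$.

*Proof:* Let $U_t=\sum_{u<t}x_uA_u\cdots A_{t-1}$, so that $\alpha'(t)=(p/q)\,\alpha(t)U_t$. Then
$$U_{t+1}=(U_t+x_t)A_t,\qquad A'_t:=\frac{q\,\alpha'(t)}{\alpha'(t+1)}=\frac{U_t}{U_t+x_t}.$$
Start this recursion at a time $-\ell$ from an independent $\operatorname{Gamma}(b)$ variable. The resulting error in $U_t$ carries the factor $A_{-\ell}\cdots A_{t-1}$, so it vanishes in probability as $\ell\to\infty$.

By (T1) and induction, $U_t$ is independent of $(A'_u)_{u<t}$. It is $\operatorname{Gamma}(b)$ for $t\le0$ and $\operatorname{Gamma}(b+1)$ for $t>0$. The $A'_t$ are therefore independent, with laws $\operatorname{Beta}(b,a)$, $\operatorname{Beta}(b,a+1)$, and $\operatorname{Beta}(b+1,a)$ for $t<0$, $t=0$, and $t>0$, respectively. After the shift by $D$, the density relative to $\mathbb A_0$ at a sequence $A$ is
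$$\sum_{d\ge1}pq^{d-1}\,\frac{1-A_{-d}}p\prod_{-d<u<0}\frac{A_u}q=\sum_{d\ge1}(1-A_{-d})\prod_{-d<u<0}A_u=1,$$
because the last sum telescopes. ∎

The augmented posterior of $y_k$ is proportional to the product of a forward message, the row $x(\cdot,k)$, and a backward message. Seen from $y_k$, these three factors are independent. Apply Lemma 1 repeatedly on the left and its mirror image on the right. The two messages then have the laws of $\alpha(t)$ and $\alpha(-t)$, up to normalization. In their product the powers of $q$ cancel. Hence *in the augmented model, every centered posterior has exactly the law of $\pi$*, including those of $y_0$ and $y_{K+1}$.

**Lemma 2:** In the augmented model, let $\min(k,K+1-k)=Ma^2$. As $M\to\infty$,
$$\mathbb E\,\big\|\operatorname{law}(y_k\mid\text{data},y_0,y_{K+1})-\operatorname{law}(y_k\mid\text{data})\big\|_{\rm TV}\to0,$$
for each fixed $a$ and uniformly over $a\ge1$.

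*Proof:* Suppose that $y$ and $y'$ agree at some index on each side of $k$. Exchange their portions between the nearest such indices. This is a measure-preserving involution that keeps the ends of $y$ and replaces $y_k$ by $y'_k$. The displayed quantity is the distance between the laws of $(\text{data},y_0,y_{K+1},y_k)$ and $(\text{data},y_0,y_{K+1},y'_k)$. It is therefore at most the probability that such agreements do not exist. By reflection, it suffices to bound the probability that $y_j\ne y'_j$ for all $j<n$, where $n=Ma^2$.

Let $\varpi$ be the law of the timing given all data except rows $0,\dots,n-1$. Let $Q$ be the law of the data when those rows are replaced by independent noise. The density of the data relative to $Q$ is
$$Z=\sum_{y'}\varpi(y')\prod_{j<n}x(y'_j,j)/a.$$
Let $Z^{\rm av}$ be the part of this sum with $y'_j\ne y_j$ for all $j<n$. It involves only noise entries, so $\mathbb EZ^{\rm av}\le1$. For any event $\mathcal G$ determined by the data and any $u>0$, the probability to be bounded is
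$$\mathbb E[Z^{\rm av}/Z]\le u^{-1}+\Pr(Z\le u)\le u^{-1}+\Pr(\mathcal G^c)+u\,Q(\mathcal G).$$

Take $w=M^{2/3}a$, and let $\mathcal G$ be the event
$$\sum_{j<n}\ \sum_{|t-\mu j|\le w}\big(x(t,j)-a\big)\ge n/2.$$
The true path leaves this strip with probability at most $2e^{-\beta w/2}+4n\sigma^2/w^2$, which tends to zero. The sum has mean $0$ under $Q$, and mean $n$ given a true path inside the strip. In both cases its variance is at most $n(2w+1)a+n=o(n^2)$. Hence $\Pr(\mathcal G^c)$ and $Q(\mathcal G)$ tend to zero. Finally let $u\to\infty$. ∎

Lemma 2 proves that $F^k\to\pi$, and it gives convergence of the risk for bounded costs. Revealing the ends cannot increase the optimal risk, so $\operatorname{risk}^\star(c)\le\mathbb E\varrho_c(\pi)$ for every $K$. For a power cost, the matching lower limit follows by truncation, since $\varrho_{\min(c,u)}(\pi)\uparrow\varrho_c(\pi)$ as $u\to\infty$. Finiteness follows from
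$$\mathbb E\,\pi(t)\le\mathbb E\sqrt{\pi(t)/\pi(0)}\le e^{-2\beta|t|}.$$

Finally, put $s=b/p$. The cumulant formulas for the logarithm of a beta variable give $\mathbb E\log\xi_j=-1/s$, $\operatorname{Var}\log\xi_j\sim2/s$, and a fourth central moment of order $s^{-2}$. By the invariance principle, the logarithm of the product in (4) at $t=\lfloor us\rfloor$ converges to $\sqrt2W(u)-|u|$. The independent factors $x_t/a$ average to one in Riemann sums. Inequality (10) makes the mass outside $[-Rs,Rs]$ small in probability as $R\to\infty$, uniformly in $a\ge1$. Thus the rescaled $\pi$ converges to $\Pi$. ∎

### Proof of Theorem 2

Put $N=\mu s^2/\sigma^2$. Then
$$v\mu N=s,\qquad s\asymp\sqrt N\asymp\theta^{-2},\tag{11}$$
and $\theta^4N$ is constant. For the gamma model we set $v=p^2/a$, so that (6) gives $s=b/p$, and we use the same notation.

#### 1) Localization

**Lemma 3:** In the semi-Markov model, for all small $\theta$, all $K$, and all $u\ge0$,
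$$\frac1K\sum_k\Pr(|y_k-y'_k|>us)\le Ce^{-cu}.$$

*Proof:* Extend the true recording indefinitely, and include in the data i.i.d. symbols $e_j$ for all $j\in\mathbb Z$. The extra symbols do not change the posterior. We choose a small constant $\varepsilon$, then a large constant $\Gamma$, and then take $\theta$ small.

Divide the frames into blocks $[im,(i+1)m)$ with $m=\lceil\Gamma^4N\rceil$, and set $w=\Gamma\sqrt m$. For a path, write $X_t=t-\mu k_t$ and $z_i=\lfloor X_{im}/w\rfloor$, and put
$$J_i=\Big\lfloor\max_{im\le t\le(i+1)m}\frac{|X_t-X_{im}|}{w}\Big\rfloor+\mathbf 1\{\text{an event occupies more than }\log^2N\text{ frames of block }i\}.$$
Then $|z_{i+1}-z_i|\le J_i+1$. Call block $i$ *regular* if $J_i=0$. Log-concavity implies that durations have exponential tails and that a remaining duration is stochastically at most a full one. Bernstein's maximal inequality therefore gives
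$$\Pr(J_i\ge r\mid\text{path up to frame }im)\le\varepsilon^r,\qquad r\ge1.\tag{12}$$

The *strip* $(i,z)$ consists of the cells $(t,j)$ with $t$ in block $i$ and $(z-1)w\le t-\mu j<(z+2)w$. Its *test* accepts if
$$\sum_{(t,j)\in\text{strip}}g(\mathbf x_t,e_j)\ge\tfrac12\theta m\,\mathbb Eg^2.$$
Condition on $y$, and let block $i$ be regular. For $z=z_i$, the strip contains the path and the sum has mean $\theta(m\,\mathbb Eg^2+O(w))$. For $|z-z_i|\ge3$, the strip misses the path and the mean is zero.

In both cases the variance is $O(mw)$. The cells on the path contribute at most $m\log^2N$. By centering, two distinct cells $(t,j)$ and $(t',j')$ off the path are uncorrelated unless $t\ne t'$ and $\{k_t,j\}=\{k_{t'},j'\}$. In that case their covariance is at most $\theta^2$, and each cell has at most $2\log^2N$ such partners. By Chebyshev's inequality, each of these tests errs with probability $O(w/(\theta^2m))=O(1/\Gamma)\le\varepsilon$.

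We next control dependence. Given $y$, test $(i,z)$ depends only on the emission noise in block $i$ and on the symbols in strips $(i,z)$ and $(i,z_i)$. For any path that is regular in block $i$, the symbols in its strip lie within $O(w)$ of the index interval that it traverses in that block. These intervals have length $pm+O(w)\gg w$, and their interiors are disjoint for distinct blocks. Thus, along any fixed path, the tests in blocks that are regular for both it and $y$ have a dependency graph of absolutely bounded degree. Passing to an independent subfamily shows that
$$\text{any }r\text{ of these tests all err with probability at most }\varepsilon^{cr},\tag{13}$$
where $c$ is absolute.

Fix a block index $h$ and an integer $u\ge8$, and work on the event $hm\le T$. Call a path *plausible* if, for every $\ell\ge u$, the blocks $i\in[h-\ell,h)$ with $i\ge0$ satisfy two conditions: $\sum J_i\le\ell/8$, and at most $\ell/8$ regular blocks have their own test rejected. By (12), (13), and a union bound, $y$ is implausible with probability at most $Ce^{-u}$. By symmetry, the same holds for $y'$.

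Suppose that both are plausible. Let $h-\ell$ be the last index up to $h$ at which $|z_i-z'_i|\le2$. It exists because $z_0=z'_0$.

* If $\ell\le u$, then $|z_h-z'_h|\le3u$.
* If $\ell>u$, at least $\ell-1-3\ell/8\ge\ell/2$ blocks are regular for both paths and have test $(i,z'_i)$ wrongly accepted. Since $\sum|z'_{i+1}-z'_i|\le9\ell/8$, there are at most $C^\ell$ choices of these blocks and of $(z'_i)_{h-\ell\le i\le h}$ given $y$, with $C$ absolute. By (13), this case has total probability at most $\sum_{\ell>u}C^\ell\varepsilon^{c\ell/2}\le Ce^{-u}$.

Using (12) for the last incomplete block, we obtain
$$\Pr\big(t\le T,\ |k_t-k'_t|>us\big)\le Ce^{-cu}\quad\text{for every }t.$$

Now suppose that $y'_k>t:=y_k+\lfloor us\rfloor$. Then $t\le T$ and $k'_t<k$. Except with probability $Ce^{-cu}$, we also have $k_t\ge k+pus/2$. Distinct $k$ give distinct $t$. Therefore
$$\sum_k\Pr(y'_k-y_k>us)\le CKe^{-cu}+\sum_t\min\{\Pr(T\ge t),\,Ce^{-cu}\}.$$
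Bound the minimum by the geometric mean, and use $\sum_t\sqrt{\Pr(T\ge t)}\le CK$. Symmetry handles the other sign. ∎

#### 2) The limit on a window

Fix $M,R>0$ and let $n=\lfloor Ms^2/\sigma^2\rfloor$. Relabel the events $k-n,\dots,k+n$ as $0,\dots,2n$, and translate time so that $y_0=0$. For $r\in\{-R,0,R\}$, let $F_r$ be the posterior law of $(y'_n-\mu n)/s$, given that both ends of $y'$ equal the true ends shifted by $rs$, rounded to an integer.

**Lemma 4:** Suppose that the shifted windows lie inside the recording. As $s\to\infty$, the triple $(F_{-R},F_0,F_R)$ converges in law. The limit depends only on $M$ and $R$, and it is the same in the semi-Markov and gamma models.

*Proof:* We treat the semi-Markov model and list the changes for the gamma model at the end. The variable $(y_{2n}-2n\mu)/s$ is asymptotically normal with variance $2M$. It thus suffices to condition on values of it that converge to some $z$.

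Let $\mathbb E_r$ denote the average over the prior bridge with the shifted ends. Let $\Lambda(y)$ be the product of (5) along a bridge $y$. For continuous $\varphi:\mathbb R\to[0,1]$, put
$$Z_r(\varphi)=\mathbb E_r\big[\varphi((y_n-\mu n)/s)\,\Lambda(y)\big],\qquad\text{so that}\qquad F_r=Z_r/Z_r(1).$$
Let $Q$ make all frames and symbols independent, with laws $P$ and $\nu$.

Up to $o(1)$ in total variation, the data entering these sums have density $Z_0(1)$ relative to $Q$. Indeed, the only discrepancy comes from $O(s)$ frames outside the true window, and these are independent of the data inside it. With high probability their events last at most $\log^2N$ frames. Averaging over its symbol, each such event has density $1+O(\theta^2\log^4N)$. The total chi-square divergence is thus $O(s\theta^4\log^8N)=o(1)$.

*Step 1: Pairs of bridges.* Write $X(\tau)=(t-\mu k_t)/s$ for $t=\lfloor\tau N\rfloor$. Under $\mathbb E_r$, this path converges to a Brownian bridge $B$ on $[0,2M]$ from $r$ to $z+r$. Call a path *good* if
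$$\max D_j\le\log^2N,\qquad\sum D_j^2\le CN,\qquad\sup|X|\le H.$$
The first two conditions hold with probability tending to one. Let $Z_r^\circ$ be $Z_r$ restricted to good paths. The $L^1(Q)$ error of this restriction is at most the prior probability of a bad path, which vanishes as $s\to\infty$ and then $H\to\infty$.

Define $h_d(\mathbf x,\mathbf x')=\sum_e\nu(e)g_d(\mathbf x,e)g_0(\mathbf x',e)$ and, for $u\ge1$,
$$\bar h_u=p\Pr(D>u)\,h_1+p\sum_{u'>u}\Pr(D>u')\,h_0,\qquad\kappa=\theta^4N\sum_{u\ge1}\|\bar h_u\|^2.$$
Norms and inner products are those of $L^2(P\times P)$. The coefficient of $h_d$ is the stationary probability that $d_t=d$ and $k_{t+u}=k_t$. For two independent prior bridges $y,y'$, put
$$O_0=\theta^2\,\#\{t:k_t=k'_t\},\qquad O_1=\theta^2\sum_{t:\,k_t=k'_t}\mathbb E[g_{d_t}g_{d'_t}],$$
$$O_2=\theta^4\sum_{t<t'}\mathbf 1\{k_t=k_{t'},\,k'_t=k'_{t'}\}\,\langle h_{d_t},h_{d'_t}\rangle.$$
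Let $L$ be the occupation density of $B-B'$ at zero. We claim that
$$(X,X',O_1,O_2)\Rightarrow(B,B',L,2M\kappa),\tag{14}$$
and that all exponential moments of $O_0$, restricted to good paths, remain bounded.

First consider unconditioned walks. Then $O_1$ is an additive functional of the recurrent walk $y_j-y'_j$. Its expected increment, summed over all values of $y_j-y'_j$, is $\mu^2v$. An excursion from zero visits each integer once on average. The law of large numbers for excursions therefore gives
$$O_1=\mu^2v\,\#\{j:y_j=y'_j\}+o(1)$$
in probability. By (T3) and (11), this converges to $L$. The limit of $O_2$ follows from the ergodic theorem for two independent aperiodic renewal processes.

By the local limit theorem, $\varepsilon N$ events add at most $C\sqrt\varepsilon+o(1)$ to $O_0$ in expectation, from any initial state. On good paths each increment is $o(1)$. Khas'minskii's expansion then bounds any given exponential moment on such a stretch when $\varepsilon$ is small, and the Markov property extends the bound to the window.

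To pass to bridges, apply the local limit theorem again. Any fixed proper initial or final fraction of a bridge has a bounded density relative to the free walk, and this density converges to its Brownian counterpart. This transfers (14), and the Cauchy–Schwarz inequality between the two halves transfers the moment bound.

*Step 2: The second moment.* Fix good paths $y,y'$. Integrating out the frames gives
$$\mathbb E_Q\Lambda(y)\Lambda(y')=\mathbb E_e\prod_t(1+\theta^2c_t),\qquad c_t=\int g_{d_t}(\mathbf x,e_{k_t})\,g_{d'_t}(\mathbf x,e_{k'_t})\,dP.$$
Group the frames by $j=\max(k_t,k'_t)$, and let $P_j$ be the product over group $j$. Each group has at most $2\log^2N$ frames. Expanding to second order and using centering,
$$\prod_j\mathbb E[P_j\mid e_{<j}]\le\exp\big(O_1+\theta^4\Upsilon+o(1)\big),\qquad\Upsilon=\sum_j\ \sum_{t<t'\text{ in group }j}\mathbb E[c_tc_{t'}\mid e_{<j}].$$
The remainder is $O(\theta^6N\log^6N)$.

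Within a group, $\mathbb E\,c_tc_{t'}=0$ unless $\{k_t,k'_t\}=\{k_{t'},k'_{t'}\}$. By monotonicity of the paths, this equality forces $k_t=k_{t'}$ and $k'_t=k'_{t'}$. If in addition $k_t\ne k'_t$, the expectation is $\langle h_{d_t},h_{d'_t}\rangle$. Hence $\theta^4\mathbb E\Upsilon=O_2+o(1)O_0$.

Changing one symbol changes $\Upsilon$ by $O(\log^4N)$. By McDiarmid's inequality, $\Upsilon>\mathbb E\Upsilon+N^{0.9}$ has probability at most $\exp(-cN^{0.8}/\log^8N)$. This event contributes $o(1)$, because $\prod_jP_j\le e^{C\sqrt N}$. Off this event, use the fact that $\prod_j\big(P_j/\mathbb E[P_j\mid e_{<j}]\big)$ has mean one. We obtain
$$\mathbb E_Q\Lambda(y)\Lambda(y')\le\exp\big(O_1+O_2+o(1)(1+O_0)\big)+o(1).$$
On good paths, $|O_1|\le O_0$ and $|O_2|\le C$. With $\Phi(B)=\varphi(B(M))\mathbf 1\{\sup|B|\le H\}$, Step 1 now gives
$$\limsup\,\mathbb E_Q\,Z_r^\circ(\varphi)^2\le e^{2M\kappa}\,\mathbb E\big[\Phi(B)\Phi(B')e^L\big].\tag{15}$$

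*Step 3: An approximation that exhausts the second moment.* Divide $[0,2M]$ into $\ell$ intervals of length $\Delta$. Block $i$ consists of the corresponding frames, with $N^{2/3}$ frames removed at each end. Let $\rho$ be a smooth symmetric probability density supported on $[-\delta,\delta]$. Define
$$S_i(u)=\frac{\theta\mu}s\sum_{t\in\text{block }i}\ \sum_j\rho\Big(\frac{t-\mu j}s-u\Big)g(\mathbf x_t,e_j),\qquad V_i=\theta^2\sum_{t<t'\text{ in block }i}\bar h_{t'-t}(\mathbf x_t,\mathbf x_{t'}).$$
Let $u_i(X)$ be the value of $X$ at the midpoint of interval $i$, rounded to a multiple of $1/\ell$. Let $Y_r(\varphi)$ be obtained from $Z_r^\circ(\varphi)$ by replacing $\Lambda(y)$ with $\prod_i(1+S_i(u_i(X))+V_i)$.

Because of the removed frames, different blocks are independent. This holds under $Q$, and also under $\Lambda(y)Q$ for any good $y$. Under $Q$, the statistics are centered and $V_i$ is orthogonal to $S_i$. By (11),
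$$\mathbb E_QS_i(u)S_i(u')\to\Delta\,(\rho*\rho)(u-u'),\qquad\mathbb E_QV_i^2\to\kappa\Delta.$$
Under $\Lambda(y)Q$, the means of $S_i(u)$ and $V_i$ are
$$\frac{\theta^2\mu}s\sum_t\rho\big(X(t/N)-u\big)\,\mathbb E[g\,g_{d_t}]\qquad\text{and}\qquad\theta^4\sum_{t<t'}\mathbf 1\{k_t=k_{t'}\}\langle\bar h_{t'-t},h_{d_t}\rangle.$$
Both are bounded. By the renewal law of large numbers they converge, jointly with $X$, to $\int_i\rho(B(\tau)-u)\,d\tau$ and $\kappa\Delta$, where $\int_i$ is over interval $i$. Consequently,
$$\mathbb E_QZ_r^\circ Y_r\to\mathbb E\Big[\Phi(B)\Phi(B')\prod_i\Big(1+\kappa\Delta+\int_i\rho(B(\tau)-u_i(B'))\,d\tau\Big)\Big],$$
$$\mathbb E_QY_r^2\to\mathbb E\Big[\Phi(B)\Phi(B')\prod_i\Big(1+\kappa\Delta+\Delta\,(\rho*\rho)(u_i(B)-u_i(B'))\Big)\Big].$$
Let $\ell\to\infty$ and then $\delta\to0$. Both expressions tend to the right side of (15). Here we use the occupation formula and the exponential moments of the maximal local time of a bridge. Expanding the square, we conclude that in this order of limits
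$$\limsup_{s\to\infty}\ \mathbb E_Q\big(Z_r^\circ(\varphi)-Y_r(\varphi)\big)^2\to0.\tag{16}$$

*Step 4: Identification.* Only finitely many $S_i(u)$ occur in $Y_r$. Under $Q$, given the frames, they are sums over $j$ of independent centered terms. There are $O(N)$ terms, each with unconditional fourth moment $O(N^{-2})$. The conditional covariances are sums of $O(s)$-dependent terms, so they have variance $O(s/N)\to0$. By the conditional central limit theorem, the $S_i(u)$ converge jointly to
$$G_i(u)=\int_i\int\rho(x-u)\,\Xi(d\tau,dx),$$
and they are asymptotically independent of the $V_i$, which depend only on the frames.

Pass to a subsequence along which, for every $\ell$, the $V_i$ converge in law to variables $\eta_i$. These are independent and centered, have variance at most $\kappa\Delta$, and are independent of $\Xi$. For any choice of the $u_i$, put $a_i=\operatorname{Var}G_i(u_i)$ and $b_i=\operatorname{Var}\eta_i$. Both are $O(1/\ell)$ for fixed $\delta$, so
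$$\mathbb E\Big(\prod_i(1+G_i+\eta_i)-\prod_i(1+G_i)(1+\eta_i)\Big)^2=\prod_i(1+a_i)(1+b_i)-\prod_i(1+a_i+b_i)=O(1/\ell).$$
The products $\prod_i(1+\eta_i)$ have mean one and are bounded in $L^2$. Let $\eta$ be a subsequential limit in law, so that $\mathbb E\eta=1$.

As $\ell\to\infty$, the product $\prod_i(1+G_i(u_i(B)))$ converges in $L^2$ to the exponential in (T4). Its average against $\Phi(B)$ converges, as $\delta\to0$ and $H\to\infty$, to a limit $\mathcal Z_r(\varphi)$. This follows from the same second-moment calculation as in Step 3. By (T4), $\mathcal Z_r(1)>0$ and $\mathbb E\mathcal Z_r(1)=1$. Together with (16), this shows that under $Q$
$$(Z_r)_r\Rightarrow(\eta\,\mathcal Z_r)_r,\qquad\eta\text{ independent of }(\mathcal Z_r)_r.$$
The convergence holds for any finite set of test functions. It also holds for the random measures, because their mean measures are tight.

The variables $Z_0(1)$ are uniformly integrable, since they are nonnegative and both they and their limit have mean one. Thus, for bounded continuous $\Psi$,
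$$\mathbb E\,\Psi\big((F_r)_r\big)=\mathbb E_Q\big[Z_0(1)\,\Psi((F_r)_r)\big]+o(1)\ \to\ \mathbb E\big[\mathcal Z_0(1)\,\Psi\big((\mathcal Z_r/\mathcal Z_r(1))_r\big)\big].$$
The factor $\eta$ cancels in the ratios and then averages to one. The limit depends on neither the subsequence nor the model.

In the gamma model, $Q$ is pure noise and $\Lambda(y)=\prod_jx(y_j,j)/a$. Step 2 reduces to
$$\mathbb E_Q\Lambda(y)\Lambda(y')=(1+\mu^2v)^{\#\{j:\,y_j=y'_j\}}.$$
In Steps 3 and 4, replace $\theta g(\mathbf x_t,e_j)$ by $p(x(t,j)/a-1)$, and take $V_i=0$ and $\kappa=0$. These variables are independent with variance $v$ under $Q$, and their mean along a planted path is $v$ per frame on average. The same limit results. ∎

#### 3) Removing the ends of the window

We identify measures with their distribution functions and write $d$ for the Lévy distance. By (T2),
$$F_R\le F_0\le F_{-R}.\tag{17}$$

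**Lemma 5:** In the augmented gamma model on events $0,\dots,2n$, let $F$ be the posterior of $(y'_n-\mu n)/s$. For each $R$ and each $r\in\{-R,0,R\}$,
$$\lim_{M\to\infty}\ \limsup_{a\to\infty}\ \mathbb E\,d(F_r,F)=0.$$

*Proof:* Given the data and $y$, let $P_+$ be the probability that both ends of $y'$ lie at or to the right of the ends that define $F_R$. Define $P_-$ symmetrically. By (T2), $P_+$ is at least the product of the two marginal probabilities. By the proof of Theorem 1, each marginal has a law that does not depend on $M$ and converges to that of $\Pi([R,\infty))>0$. Thus $1/P_+$ is tight as $a\to\infty$, uniformly in $M$. The same holds for $1/P_-$.

Let $\epsilon$ be the conditional expectation, given the data, of the distance in Lemma 2. Conditioning on the event that defines $P_+$ changes $F$ by at most $\epsilon/P_+$ in total variation. By (T2), the conditioned law stochastically dominates $F_R$. Arguing likewise on the left gives
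$$F-\epsilon/P_+\le F_R\le F_0\le F_{-R}\le F+\epsilon/P_-.$$
Since $n/a^2\to Mq/p^2$, Lemma 2 completes the proof. ∎

Return to the semi-Markov model, with $k$ uniform. Since $K/N\to\infty$, the shifted windows fit inside the recording with probability tending to one. The rescaled full posterior $F$ is a mixture of posteriors with prescribed ends. By (T2), each component whose ends are within $Rs$ of the true ends lies between $F_R$ and $F_{-R}$. Lemma 3 bounds the expected weight of the other components. With (17), this gives
$$\mathbb E\,d(F,F_0)\le\mathbb E\,d(F_{-R},F_R)+Ce^{-cR}+o(1).$$

By Lemma 4, the limits of $\mathbb E\,d(F_{-R},F_R)$ and of the law of $F_0$ can be computed in the gamma model. Let $\Psi$ be bounded, translation invariant, and Lipschitz for $d$. Lemma 5 and Theorem 1 give
$$\limsup|\mathbb E\Psi(F)-\mathbb E\Psi(\Pi)|\le C_\Psi e^{-cR}+o_M(1).$$
Letting $M\to\infty$ and then $R\to\infty$ proves convergence in law modulo translations. In particular, expectations converge for all bounded continuous translation-invariant functionals.

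The true start time is itself a sample from the posterior. So the expectation of a bounded continuous function $\Psi$ of the centered posterior equals that of
$$\tilde\Psi(F)=\int\Psi\big(F(\cdot+u)\big)\,dF(u),$$
which is bounded, continuous, and translation invariant. The same identity in the augmented gamma model gives $\mathbb E\tilde\Psi(\Pi)=\mathbb E\Psi(\Pi)$ in the limit. Hence the rescaled centered posterior converges in law to $\Pi$.

For a tolerance cost, $\varrho_c$ is bounded and is continuous at atomless measures, so (7) follows from (1). By Lemma 3, the rescaled centered posteriors have a uniformly bounded expected exponential moment. This gives convergence of all their moments, with uniform integrability, and so proves (7) for power costs. Finally, the minimum mean-square error is the expected square of the mean of the centered posterior. By (3), it equals $(4\zeta(3)+o(1))s^2$. ∎
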